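# PROCESSES OF RANDOM DISTRIBUTIONS: ORTHOGONALITY AT ALL TIMES AND CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

Ferguson–Dirichlet random distributions with distinct nonatomic parameters are orthogonal, so one realization reveals its class. We ask whether this remains true when the distribution moves and the observation time may depend on its path. For two stationary mixing processes, each continuous or else càdlàg and reversible, there are only two possibilities. Either one Borel rule is right at all times, or randomized stopping times give the two processes the same law.

Consider stationary Fleming–Viot processes with marginals $\mathcal D(\alpha)$ and $\mathcal D(\beta)$, where $\alpha$ and $\beta$ are not mutually singular. We prove that the first possibility holds if and only if $C\ge1$, where $C$ is the Chernoff–Hellinger divergence of $\alpha$ and $\beta$ off their common atoms. The minimax error from $n$ points, sampled at an adversarial time in $[0,1]$, is $n^{-(C-1)_++o(1)}$. We also find all the laws obtainable by stopping such a process. For product measures with uniformly overlapping factors, resampled at arbitrary rates, we prove a criterion of Kakutani type which decides all but a critical case. It applies to moving Kraft distributions.

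*AMS subject classifications.* Primary 60G57, 60G30; secondary 60G40, 60J45, 62H30.

*Key words and phrases.* Classification, Dirichlet processes, Fleming–Viot processes, Kakutani's theorem, Kraft processes, polar sets, Skorokhod embedding.

## 1. Introduction

Let $\mathbf P(V)$ be the space of probability measures on a compact metric space $V$. Its random elements are called random distributions (RDs). The basic example is the Dirichlet RD of Ferguson (1973), whose law $\mathcal D(\alpha)$ is indexed by a nonzero finite measure $\alpha$. Distinct nonatomic parameters give orthogonal laws [Korwar and Hollander (1973)].

Emilion (2005) bases a classification method on this orthogonality. He treats Ferguson and Kraft RDs by means of the theorem of Kakutani (1948), defines RDs indexed by continuous time, and looks for classes of Internet flows which remain stable over time.

Orthogonality, however, classifies a moving distribution correctly at almost every time only. A flow is often inspected at a time determined by its own behaviour, and this time may be exceptional. We therefore ask when a classification rule can be right at all times.

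For the Fleming–Viot process, the standard diffusion with Dirichlet marginals, we answer this question for all parameters, including the critical ones. The answer differs sharply from the static one. Emilion's orthogonality theorem concerns probability measures $\alpha,\beta$ equivalent to Lebesgue measure. For *every* such pair, the two Fleming–Viot processes can be stopped so that their states have the same law. No rule then does better than tossing a coin.

The closest earlier result known to us is that of Schmuland (1991). For nonatomic $\alpha$, the process visits measures with finitely many atoms if and only if $\alpha(V)<1$. Berestycki et al. (2014) study the same event for generalized Fleming–Viot processes. Exceptional times for resampled sequences are studied by Benjamini et al. (2003) and, with unequal rates, by Jonasson and Steif (2008). These works concern specific events, whereas we have to deal with all Borel rules at once.

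Our two thresholds have relatives elsewhere. Entropy conditions like that of Theorem 2 govern multiplicative cascades and covering numbers [Kahane and Peyrière (1976), Barral and Fan (2005)]. The Chernoff–Hellinger divergence, again with threshold 1, was introduced by Abbe and Sandon (2015) for community detection.

Section 2 states the general alternative. Section 3 treats Fleming–Viot processes and contains the main result. Section 4 deals with product measures and Kraft RDs, and Section 5 with finite samples. All proofs are in Section 6.

## 2. Orthogonal processes

We write $|\alpha|$ for the total mass of $\alpha$, and $(\theta)_n=\theta(\theta+1)\cdots(\theta+n-1)$. For finite measures put
$$H(\gamma|\alpha)=\int\varphi\Big(\frac{d\gamma}{d\alpha}\Big)d\alpha,\qquad \varphi(x)=x\log x-x+1,$$
with $H=\infty$ unless $\gamma\ll\alpha$.

A process $(X_t)_{t\in\mathbb R}$ in a Polish space is called *admissible* if it is stationary and mixing, and is either continuous, or càdlàg and reversible. A *random time* is any real random variable, possibly defined on an extension of the probability space. *Stopping times* are a.s. finite and may be randomized. That is, they refer to the usual augmentation of the filtration generated by $(X_t)_{t\ge0}$ and an independent auxiliary variable.

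**Definition 1.** A Borel set is *polar* for $X$ if a.s. $X$ never visits it. A finite measure is *reachable* for $X$ if it is absolutely continuous with respect to the law of $X_T$ for some random time $T$.

Reachable measures vanish on polar sets. A finite measure which is absolutely continuous with respect to a countable sum of reachable measures is reachable: choose one of the corresponding times at random.

**Definition 2.** Two processes $X,Y$ in the same space are *separable* if there is a Borel set $B$ such that a.s. $X_t\in B$ and $Y_t\notin B$ for all $t$. They are *confusable* if $X_T$ and $Y_{T'}$ have the same law for some stopping times $T$ of $X$ and $T'$ of $Y$.

**Theorem 1.** *Let $X$ and $Y$ be admissible processes in the same space.*

*i) Every probability reachable for $X$ is the law of $X_T$ for some stopping time $T$.*

*ii) $X$ and $Y$ are either separable or confusable, and not both.*

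The proof combines two known devices. One is the matching used for extra head schemes and unbiased shifts [Holroyd and Peres (2005), Last, Mörters and Thorisson (2014)]. The other is the minimax argument of Le Cam and Kraft [Kraft (1955)]. Our main task is to decide which case occurs.

## 3. Processes of discrete RDs

### 3.1. Fleming–Viot processes

Let $\theta=|\alpha|$ and $\lambda_n=n(n-1+\theta)/2$. For a symmetric function $\psi$ on $V^n$, set
$$F_\psi(\mu)=\int\psi\,d\mu^{\otimes n},\qquad G\psi(x_1,\dots,x_{n-1})=\int\psi(x_1,\dots,x_{n-1},v)\,\frac{\alpha+\sum_{i<n}\delta_{x_i}}{\theta+n-1}(dv).$$
The Fleming–Viot process with parameter $\alpha$ is the continuous Markov process in $\mathbf P(V)$ which solves the martingale problem for
$$\mathcal L^\alpha F_\psi=\lambda_n(F_{G\psi}-F_\psi),\qquad \psi\text{ continuous}\tag{3.1}$$
[Ethier and Kurtz (1993)]. Ethier and Griffiths (1993) proved that its transition function is
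$$P_t(\mu,\cdot)=\sum_{n\ge0}d_n(t)\int\mathcal D\Big(\alpha+\sum_{i\le n}\delta_{x_i}\Big)\mu^{\otimes n}(dx).\tag{3.2}$$
Here $d_n(t)=\mathcal P(N_t=n)$, where $N$ is the pure death process with rates $\lambda_n$ started from infinity.

We denote by $FV(\alpha)$ the stationary version, whose marginal is $\mathcal D(\alpha)$. It is reversible, and it is mixing because $d_0(t)\to1$.

### 3.2. Laws obtained by stopping

For a finite measure $Q$ on $\mathbf P(V)$, let $Q^{(n)}=\int\mu^{\otimes n}Q(d\mu)$. Thus $U_n^\alpha=\mathcal D(\alpha)^{(n)}$ is the law of $n$ draws from the Pólya urn with parameter $\alpha$ [Blackwell and MacQueen (1973)]. Call $Q$ *regular* if $Q^{(n)}\ll U_n^\alpha$ for all $n$. In that case put
$$R_n=\frac{dQ^{(n)}}{dU_n^\alpha},\qquad \ell_n(\mu)=\int R_n\,d\mu^{\otimes n},\qquad R_0=\ell_0=|Q|,$$
with $R_n$ symmetric. For a probability $Q$, $R_n$ is the Bayes factor of the prior $Q$ against $\mathcal D(\alpha)$.

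If $H(\gamma|\alpha)<\infty$, let $J(\gamma|\alpha)$ be the integral of $\varphi(d\gamma/d\alpha)$ against $\alpha$ over the complement of the atoms of $\gamma$. Otherwise put $J(\gamma|\alpha)=\infty$.

**Theorem 2.** *Let $X$ be $FV(\alpha)$.*

*i) A probability $Q$ on $\mathbf P(V)$ is the law of $X$ at some stopping time if and only if it is regular and*
$$\sum_{n\ge1}\frac{\ell_n(\mu)}{n^2}<\infty\quad\text{for }Q\text{-almost every }\mu.$$

*ii) For $Q=\mathcal D(\gamma)$ this holds if and only if $J(\gamma|\alpha)<1$.*

For example, let $\alpha$ be nonatomic and let $Q$ be the law of $\delta_\xi$ with $\xi\sim\alpha/\theta$. Then $\ell_n(\delta_\xi)\asymp n^\theta$, which gives Schmuland's threshold $\theta<1$.

### 3.3. Main result

Let $A$ be the set of common atoms of $\alpha$ and $\beta$, and let $a,b$ be their densities with respect to $m=\alpha+\beta$. Define
$$C_s=\int_{V\setminus A}\big(sa+(1-s)b-a^sb^{1-s}\big)\,dm,\qquad C(\alpha,\beta)=\sup_{0<s<1}C_s .$$

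**Theorem 3.** *Let $\alpha,\beta$ be nonzero finite measures on $V$. If $\alpha\perp\beta$ or $C(\alpha,\beta)\ge1$, then $FV(\alpha)$ and $FV(\beta)$ are separable. Otherwise they are confusable, and the common law can be taken to be a Dirichlet law.*

Intersecting separating sets, we see that the class in a finite mixture of Fleming–Viot processes can be read at all times exactly when every pair of parameters satisfies the first condition.

Suppose that $|\alpha|=|\beta|=\theta$ and that $\alpha,\beta$ are not mutually singular. Then $C\le\theta-|\alpha\wedge\beta|<\theta$. The processes are therefore confusable whenever $\theta\le1$, as announced in the introduction.

## 4. Processes of Kraft RDs

### 4.1. Kakutani's theorem in continuous time

For $i\ge1$ let $p_i,q_i$ be probabilities on a Polish space $E_i$, and let $r_i>0$. Let $Z=(Z_i)$ be the stationary process with independent coordinates in which $Z_i$ is redrawn from $p_i$ at the times of a Poisson process of rate $r_i$. Define $Z'$ likewise from $(q_i)$. Both are admissible in the product topology. Put
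$$\Delta=\inf_{(\gamma_i)}\ \limsup_{r\to\infty}\ \frac1{\log r}\max\Big(\sum_{r_i\le r}H(\gamma_i|p_i),\ \sum_{r_i\le r}H(\gamma_i|q_i)\Big),$$
where $\gamma_i$ ranges over the probabilities on $E_i$. Let $K_i(s)=-\log\int dp_i^s\,dq_i^{1-s}$.

**Theorem 4.** *Suppose that $\inf_i|p_i\wedge q_i|>0$.*

*i) If $\Delta>1$, then $Z$ and $Z'$ are separable.*

*ii) If $\Delta<1$, they are confusable, and the common law can be taken to be a product measure.*

*iii) If $(\log r)^{-1}\sum_{r_i\le r}K_i(s)\to K(s)<\infty$ for $0<s<1$, then $\Delta=\sup_sK(s)$.*

We do not decide the case $\Delta=1$. For bounded rates, $\Delta$ is $0$ or $\infty$ according as Kakutani's series $\sum K_i(1/2)$ converges or diverges, by (6.7) below.

### 4.2. Kraft RDs

In the construction of Kraft (1964), each dyadic interval $I$ gives a fraction $Z_I\in(0,1)$ of its mass to its left half. We regard the result as a measure on binary expansions, so that it determines $(Z_I)$. Redrawing each $Z_I$ at rate $r_I$ gives a moving RD to which Theorem 4 applies.

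For example, let $g$ be a positive $C^1$ density on $[0,1]$, and let $\pi_I$ be the fraction of $\int_Ig$ carried by the left half of $I$. Fix $\sigma,\kappa>0$ and take
$$Z_I\sim\mathrm{Beta}\big(\sigma\pi_I/|I|,\ \sigma(1-\pi_I)/|I|\big),\qquad r_I=|I|^{-\kappa}.$$
Define a second class from $\tilde g$, and let $w=\log(g/\tilde g)$. Taylor's formula gives, uniformly as $|I|\to0$ and for $x_I\in I$,
$$\pi_I-\tilde\pi_I=-\tfrac{|I|}8\big(w'(x_I)+o(1)\big),\qquad K_I(s)=(2+o(1))\,s(1-s)\tfrac{\sigma}{|I|}(\pi_I-\tilde\pi_I)^2 .$$
Hence
$$\Delta=\frac{\sigma}{128\,\kappa\log2}\int_0^1w'(x)^2\,dx .$$
Distinct classes are thus always orthogonal at a fixed time, but they are confusable when this number is less than 1.

### 4.3. Ferguson RDs with moving atoms

Let $X_t=\sum_iw_i\delta_{Z_i(t)}$ with Poisson–Dirichlet$(\theta)$ weights. Suppose that the $i$th atom is redrawn at rate $w_i^{-\kappa}$, from $p$ in one class and from $q$ in the other. Assume that $p\ne q$ are nonatomic and not mutually singular.

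Given the weights, $X_t$ determines $Z(t)$. Since $\#\{i:w_i\ge x\}\sim\theta\log(1/x)$, Theorem 4 applies conditionally on almost every weight sequence, with
$$\Delta=\frac\theta\kappa\,\sup_{0<s<1}\Big(-\log\int dp^s\,dq^{1-s}\Big).$$
The case $\kappa=0$ is an instance of Emilion's process, and then $\Delta=\infty$. The case $\kappa=1$ is a jump analogue of the diffusion of Dello Schiavo (2022).

## 5. Application to sampled flows

Let $X$ be $FV(\alpha)$ and $Y$ be $FV(\beta)$. A time in $[0,1]$ is chosen, and we then receive $n$ independent points from the current distribution. A test $\psi:V^n\to[0,1]$ gives the probability of deciding for $\beta$. The minimax error is
$$\mathcal R_n=\inf_\psi\Big[\sup_{T}E\,F_\psi(X_T)+\sup_{T'}E\,F_{1-\psi}(Y_{T'})\Big].$$

**Theorem 5.** *Suppose that $\alpha,\beta$ are not mutually singular, and let $C=C(\alpha,\beta)$. Then $\mathcal R_n\to0$ if and only if $C\ge1$, and*
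$$\mathcal R_n=n^{-(C-1)_++o(1)}.$$
*This holds whether $T,T'$ range over the stopping times in $[0,1]$ or over all random times in $[0,1]$.*

At a fixed time the error is at most $n^{-C+o(1)}$, by (6.6) below.

## 6. Proofs

The letter $c$ denotes positive constants which may change from line to line.

**PROOF OF THEOREM 1 i).**

Let $Q$ have density $g$ with respect to the law of $X_T$. Weight the conditional law of $T$ given $X$ by $g(X_t)$, cut it along the intervals $[k,k+1)$, and shift each piece using stationarity. This gives a random measure $M$ on $[0,1)$ such that
$$Q(F)=E\int_{[0,1)}F(X_t)\,M(dt)\qquad(F\ge0\text{ Borel}).$$
The process $F(X_t)$ is optional. We may therefore replace $M$ by its dual optional projection and assume that $M$ is adapted to $(X_t)_{t\ge0}$.

For $k\in\mathbb Z$ let $M_k$ be the same functional of $(X_{k+t})_{t\ge0}$. Take independent unit Poisson processes $\mathcal N_k$, independent of $X$, and define a point process $\Xi$ by
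$$\Xi[k,k+t]=\mathcal N_k(M_k[0,t]),\qquad 0\le t<1.$$
It has on average one point per unit interval, counted with multiplicity. Put
$$T_k=\inf\{t\ge k:\ \Xi[k,t]\ge\#(\mathbb Z\cap[k,t])\}.$$
This is the usual matching of parentheses, with integers opening and points closing. Hence at most $\Xi\{t\}$ integers $k$ have $T_k=t$. Also $T_0$ is a stopping time, provided that it is finite.

Let $W_n=n-\Xi[0,n)$. By the ergodic theorem $W_n=o(n)$. If $k\ge0$ and $T_k=\infty$, then $W_n>W_k$ for all $n>k$. The unmatched integers in $[0,n)$ thus have distinct values of $W$, so their number is $o(n)$. By stationarity $T_0<\infty$ a.s. Stationarity also gives
$$EF(X_{T_0})=E\sum_kF(X_{T_k})1_{\{T_k\in[0,1)\}}\le E\int_{[0,1)}F(X_t)\,\Xi(dt)=Q(F).$$
Both sides define probabilities, so they are equal. □

**PROOF OF THEOREM 1 ii).**

The two cases clearly exclude each other. Let $\Gamma$ be the closure of $\{X_t:0\le t\le1\}$, a random compact set. Let $\mathcal C$ be the set of laws of random points $\xi$ with $\xi\in\Gamma$ a.s.

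The possible laws of $(\Gamma,\xi)$ form a closed convex set. They are tight, because a compact family of compact sets has compact union. So $\mathcal C$ is convex and weakly compact. Choosing nearly optimal rational times, we get $\sup_{Q\in\mathcal C}Q(g)=E\max_\Gamma g$ for bounded continuous $g$.

Each $\xi$ can be written measurably as $X_T$ or $X_{T-}$. Left limits are values of the reversed process, which has the law of $X$ when $X$ is not continuous. Thus every element of $\mathcal C$ is reachable. Define $\Gamma',\mathcal C'$ from $Y$.

If $Q\wedge Q'\ne0$ for some $Q\in\mathcal C$ and $Q'\in\mathcal C'$, normalize this measure and apply i). The processes are then confusable.

Otherwise $\inf_g[Q(g)+Q'(1-g)]=0$ for every such pair, where $g$ ranges over continuous functions with values in $[0,1]$. By the minimax theorem there are such functions $g_j$ with
$$\sup_{\mathcal C}Q(g_j)+\sup_{\mathcal C'}Q'(1-g_j)\le2^{-j}.\tag{6.1}$$
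Hence a.s. $g_j\to0$ on $\Gamma$ and $g_j\to1$ on $\Gamma'$. By stationarity, $B=\{g_j\to0\}$ separates the processes at all times. □

The next lemma is a form of the classical fact that measures of finite energy do not charge polar sets [Fukushima, Oshima and Takeda (1994)].

**Lemma 1.** *Let $X$ be admissible and Markov, with a semigroup $P_t$ symmetric with respect to its marginal $\Pi$. Let $Q$ be a finite measure such that $QP_t=h_t\Pi$ for $t>0$ and $QP_t\to Q$ weakly as $t\to0$. Put $e(t)=\int h_{t/2}^2\,d\Pi$ and $M_\varepsilon=\int_0^1h_\varepsilon(X_t)\,dt$. Then*
$$EM_\varepsilon^2\le2\int_0^1e(t+2\varepsilon)\,dt.\tag{6.2}$$
*If $\int_0^1e(t)\,dt<\infty$, then $Q$ is reachable.*

*Proof.* By symmetry $h_{t+s}=P_sh_t$. So $e$ is nonincreasing and $E[h_\varepsilon(X_0)h_\varepsilon(X_t)]=e(t+2\varepsilon)$, which gives (6.2).

Suppose that $e$ is integrable. For continuous $0\le g\le1$ we have $QP_\varepsilon(g)\le E[M_\varepsilon\max_\Gamma g]$. The Cauchy–Schwarz inequality and $\varepsilon\to0$ give
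$$Q(g)^2\le c\,E\max_\Gamma g .$$
Remove from $Q$ a reachable restriction of maximal mass. The remainder $Q_0$ is orthogonal to all of $\mathcal C$. If $Q_0\ne0$, then (6.1) holds with $\mathcal C'=\{Q_0/|Q_0|\}$, and this contradicts the last inequality. □

**Lemma 2.** *Let $X$ be $FV(\alpha)$ and let $Q$ be regular with $|Q|\le1$. Take any symmetric versions $R_n$ with values in $[0,\infty]$, and put $u=\sum_{n\ge1}\ell_n/\lambda_n$. Then*
$$\mathcal P\Big(\sup_{0\le t\le1}u(X_t)>x\Big)\le c/x .\tag{6.3}$$
*Moreover Lemma 1 applies to $Q$, and with norms in $L^2(U_n^\alpha)$,*
$$e(t)=\sum_{n\ge0}d_n(t)\|R_n\|^2,\qquad \int_0^1e(t)\,dt\le1+\sum_{n\ge1}\frac{\|R_n\|^2}{\lambda_n}.\tag{6.4}$$

*Proof.* The process $F_\psi(X_t)-\int_0^t\mathcal L^\alpha F_\psi(X_s)\,ds$ is a continuous martingale for every bounded Borel $\psi$ and every initial law. Indeed, this property survives bounded pointwise limits by Doob's inequality.

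The urn rule gives $GR_n=R_{n-1}$, $U^\alpha_{n-1}$-a.e. Take $\psi=R_n\wedge k$ and let $k\to\infty$. Then $F_\psi\uparrow\ell_n$ everywhere. For the stationary process the martingales converge in $L^1$, hence uniformly on $[0,1]$ along a subsequence. So
$$\ell_n(X_t)-\lambda_n\int_0^t(\ell_{n-1}-\ell_n)(X_s)\,ds$$
is a continuous martingale. After division by $\lambda_n$ the drifts telescope. Therefore $\sum_{n=1}^k\ell_n(X_t)/\lambda_n+1-t$ is a nonnegative continuous supermartingale on $[0,1]$, with initial mean at most $1+\sum1/\lambda_n$. The maximal inequality and $k\to\infty$ give (6.3).

Ferguson's posterior formula reads
$$\mathcal D(\alpha)(d\mu)\,\mu^{\otimes n}(dx)=U_n^\alpha(dx)\,\mathcal D\Big(\alpha+\sum\delta_{x_i}\Big)(d\mu).$$
With (3.2), it shows that $QP_t$ has density $h_t=\sum d_n(t)\ell_n$. Path continuity gives $QP_t\to Q$.

Let $d_{nk}(t)$ be the transition probabilities of the death process. Solving the triangular system (3.1), we get
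$$P_tF_\psi=\sum_{k\le n}d_{nk}(t)F_{G^{n-k}\psi}\tag{6.5}$$
everywhere, first for bounded and then for nonnegative $\psi$. Since $G^{n-k}R_n=R_k$ holds $Q^{(k)}$-a.e., we have $Q(P_s\ell_n)=\sum_kd_{nk}(s)\|R_k\|^2$. Hence
$$e(2s)=QP_s(h_s)=\sum_kd_k(2s)\|R_k\|^2 .$$
Finally $\int_0^\infty d_n(t)\,dt=1/\lambda_n$ for $n\ge1$. □

**PROOF OF THEOREM 2 i).**

By (6.3) the set $\{u=\infty\}$ is polar. In particular, take $Q=0$ and let $R_n=\infty$ on a symmetric $U_n^\alpha$-null set $D$. We find that $\{\mu:\mu^{\otimes n}(D)>0\}$ is polar. So a reachable $Q$ is regular, and its function $u$ is finite $Q$-a.e.

Conversely, suppose that $Q$ has these two properties, and let $Q_k$ be its restriction to $\{u\le k\}$. Its densities satisfy $R_{n,k}\le R_n$, so $\|R_{n,k}\|^2\le Q_k(\ell_n)$. Thus $\sum_n\|R_{n,k}\|^2/\lambda_n\le k$. By Lemmas 1 and 2 each $Q_k$ is reachable, and so is $Q$. Theorem 1 i) concludes. □

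**Lemma 3.** *Let $J(\gamma|\alpha)<d$ and $\delta>0$. There is a regular $Q\le\mathcal D(\gamma)$ with $|Q|\ge1-\delta$ and $\|R_n\|^2\le c\,n^d$ for all $n\ge1$.*

*Proof.* We make two reductions. First, replace the masses of finitely many atoms of $\gamma$ by their $\alpha$-masses, so as to get $\gamma'$ with $H(\gamma'|\alpha)<d$. The laws $\mathcal D(\gamma)$ and $\mathcal D(\gamma')$ are equivalent, because the underlying gamma random measures differ only in the shape parameters of finitely many independent masses. A solution for $\gamma'$ with mass close enough to 1, multiplied by a truncation of $d\mathcal D(\gamma)/d\mathcal D(\gamma')$, is a solution for $\gamma$. So we may assume that $H(\gamma|\alpha)<d$.

Second, take the products of $\alpha$ and $\gamma$ with Lebesgue measure on $[0,1]$. This preserves $H$. Projecting a solution back to $V$ replaces $R_n$ by a conditional expectation. So we may assume that both measures are nonatomic.

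Let $f=d\gamma/d\alpha$, $\theta'=|\gamma|$ and $I=\int f\log f\,d\alpha$. For $\mathcal D(\gamma)$ we then have
$$R_n(x)=\frac{(\theta)_n}{(\theta')_n}\prod_{v\in\{x_1,\dots,x_n\}}f(v).$$
Hence $\ell_n\asymp n^{\theta-\theta'}b_n$, where $b_n(\mu)$ is the $\mu^{\otimes n}$-mean of the product.

By Sethuraman (1994), under $\mathcal D(\gamma)$ we can write $\mu=\sum w_j\delta_{v_j}$, where the $v_j$ are i.i.d. with law $\gamma/\theta'$ and $j^{-1}\log w_j\to-1/\theta'$. Put $f_j=f(v_j)$. The variables $\log f_j$ are integrable with mean $I/\theta'$, so $\log f_j=o(j)$. Poissonization gives
$$B(r):=\sum_n e^{-r}\frac{r^n}{n!}b_n=\prod_j\big(e^{-rw_j}+(1-e^{-rw_j})f_j\big)\le\exp\Big(r\sum_jw_jf_j\Big)<\infty.$$
Fix $\varepsilon>0$ and let $L=\theta'\log r$. Almost surely, for large $r$:

- for $j\le(1-\varepsilon)L$ we have $rw_j\ge r^{\varepsilon/2}$ and $f_j\ge1/r$, so the $j$th factor is at most $f_j(1+1/r)$;
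- for $|j-L|<\varepsilon L$ the factor is at most $\max(1,f_j)$;
- the remaining factors have product at most $\exp\big(r\sum_{j\ge(1+\varepsilon)L}w_jf_j\big)$, which tends to 1.

The law of large numbers and $\varepsilon\to0$ give $B(r)\le r^{I+o(1)}$.

Let $z=1+d+\theta'-\theta$. Then $z>1+I$, because $H(\gamma|\alpha)=I+\theta-\theta'$. Since $\int_1^\infty r^{n-z}e^{-r}dr/n!\asymp n^{-z}$, we obtain
$$\sum_{n\ge1}n^{-1-d}\ell_n(\mu)\le c\int_1^\infty r^{-z}B(r)\,dr<\infty\quad\text{a.s.}$$
Restrict $\mathcal D(\gamma)$ to a set of mass at least $1-\delta$ on which this sum is bounded. As in the preceding proof, the densities of the restriction satisfy $\sum n^{-1-d}\|R_n\|^2<\infty$. They form a martingale, so $\|R_n\|$ is nondecreasing, and the bound follows. □

**PROOF OF THEOREM 2 ii).**

If $J<1$, use Lemma 3 with $d<1$. By (6.4) the resulting measures are reachable. Letting $\delta\to0$ shows that $\mathcal D(\gamma)$ is reachable.

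Conversely, let $\mathcal D(\gamma)$ be reachable. By i), $\gamma$ has a finite density $f$ with respect to $\alpha$, and $\sum R_n/n^2<\infty$ a.s. along the $\gamma$-urn $(x_n)$. At step $n$ this urn makes, independently of the past, a fresh draw from $\gamma/\theta'$ with probability $\theta'/(\theta'+n-1)$. Otherwise it repeats an earlier value. Since $1/R_n$ is a nonnegative supermartingale, $\inf R_n>0$ a.s.

Suppose that $H(\gamma|\alpha)=\infty$. Then $\sum_n\gamma(f\ge n^2)/n=\infty$, so infinitely many fresh draws satisfy $f(x_n)\ge n^2$. Passing to first occurrences, infinitely many new values satisfy this inequality. For a new value,
$$\frac{R_n}{R_{n-1}}=\frac{\theta+n-1}{\theta'+n-1}\,f(x_n).$$
So $R_n/n^2$ does not tend to 0, a contradiction.

Thus $H(\gamma|\alpha)<\infty$. Let $D$ be the complement of the atoms of $\gamma$, and let $\gamma'$ equal $\gamma$ on $D$ and $\alpha$ off $D$. Then
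$$R_n=\frac{dU_n^\gamma}{dU_n^{\gamma'}}\cdot\frac{(\theta)_n}{(|\gamma'|)_n}\prod_{v\in\{x_1,\dots,x_n\}\cap D}f(v).$$
The first factor is a.s. bounded below, by the supermartingale argument.

Compare the fresh draws in $D$ at step $n$ with the points in $D\times(\log n,\log(n+1)]$ of a Poisson process of intensity $\gamma\otimes d\tau$. The total variation distance is $O(n^{-2})$, so they can be coupled to agree for all large $n$. Let $S(\tau)$ be the sum of $\log f$ over the Poisson points up to time $\tau$, plus $(\theta-|\gamma'|-1)\tau$. This is a Lévy process with mean $(J-1)\tau$, and
$$R_n\ge c\,n\,e^{S(\log(n+1))}$$
with a random $c>0$. Eventually each of these time intervals contains at most one point. Hence $\sum R_n/n^2<\infty$ implies $\int_0^\infty e^{S(\tau)}d\tau<\infty$. For a Lévy process this forces $S(\tau)\to-\infty$ [Bertoin and Yor (2005), Theorem 1]. Its mean is therefore negative, that is, $J<1$. □

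**PROOF OF THEOREM 3.**

We saw that if $\alpha(D)=0$, then a.s. $X_t(D)=0$ for all $t$. This settles the case $\alpha\perp\beta$, which we now exclude.

*Separation.* Fix $0<s<1$. Let $\gamma$ equal $a^sb^{1-s}m$ off $A$ and $s\alpha+(1-s)\beta$ on $A$. It is nonzero and absolutely continuous with respect to both parameters, and $s|\alpha|+(1-s)|\beta|-|\gamma|=C_s$.

With respect to $m(dx_1)(m+\delta_{x_1})(dx_2)\cdots$, the measure $(|\alpha|)_nU_n^\alpha$ has density
$$y^\alpha(x)=\prod_{v\in\{x_1,\dots,x_n\}}\Big(a(v)\prod_{k=1}^{n_v-1}\frac{\alpha\{v\}+k}{m\{v\}+k}\Big),$$
where $n_v$ is the multiplicity of $v$. Define $y^\beta$ and $y^\gamma$ likewise.

We have $y^\gamma\ge(y^\alpha)^s(y^\beta)^{1-s}$, factor by factor in $v$. At a common atom this is the inequality of arithmetic and geometric means. At an atom of only one measure the right side is zero. At all other points there is equality.

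Let $R_n^\alpha=dU_n^\gamma/dU_n^\alpha$ and $R_n^\beta=dU_n^\gamma/dU_n^\beta$ be the versions given by these densities, with value $\infty$ where the denominator vanishes. At every point of $V^n$,
$$\max(R_n^\alpha,R_n^\beta)\ge\frac{(|\alpha|)_n^s\,(|\beta|)_n^{1-s}}{(|\gamma|)_n}\ge c\,n^{C_s}.\tag{6.6}$$
Let $u^\alpha,u^\beta$ be the corresponding functions of Lemma 2. If $C_s\ge1$, then for every $\mu$,
$$u^\alpha(\mu)+u^\beta(\mu)\ge c\sum_n n^{C_s-2}=\infty .$$
By (6.3), $FV(\alpha)$ never leaves $\{u^\alpha<\infty\}$ and $FV(\beta)$ never enters it.

There remains the case where $C=1$ is not attained. By concavity and symmetry, we may assume that $C_s\to1$ as $s\to1$. This means that $\alpha(D)=1$ for $D=\{b=0\}$. Apply Lemma 2 to $Q=\mathcal D(\alpha|_{V\setminus D})$, for which
$$\ell_n(\mu)=\frac{(\theta)_n}{(\theta-1)_n}\,\mu(V\setminus D)^n .$$
The ratio is of order $n$, so $\{\mu(D)=0\}$ is polar for $FV(\alpha)$. But $FV(\beta)$ never leaves this set.

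*Confusion.* Now let $\gamma$ equal $a^sb^{1-s}m$ off $A$ and $\alpha\wedge\beta$ on $A$. Its set of atoms is $A$, and both entropies are finite. Differentiation under the integral gives
$$J(\gamma|\alpha)=C_s+(1-s)C_s',\qquad J(\gamma|\beta)=C_s-sC_s'.$$
If $C_s'=0$ for some $s$, both numbers equal $C$. Otherwise suppose, by symmetry, that $C_s'>0$ throughout. By concavity $C_s'$ is bounded as $s\to1$, so both numbers have upper limit at most $C$.

Thus for every $d>C$ some $\gamma$ satisfies $J(\gamma|\alpha)<d$ and $J(\gamma|\beta)<d$. If $C<1$, take $d=1$ and apply Theorem 2 ii). □

**PROOF OF THEOREM 4 i).**

Write $\Pi=\otimes p_i$ and $\rho_i=e^{-r_it}$. The semigroup of $Z$ is $P_t(x,\cdot)=\otimes_i(\rho_i\delta_{x_i}+(1-\rho_i)p_i)$.

Suppose that the processes are not separable. By Theorem 1, $Z_T$ and $Z'_{T'}$ have the same law for some stopping times. For large $k$, the measures $\mathcal P(Z_T\in\cdot\,,T\le k)$ and $\mathcal P(Z'_{T'}\in\cdot\,,T'\le k)$ then dominate a positive multiple of one probability $\nu$.

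The mean occupation measure of $Z$ on $[0,k+1]$ is $(k+1)\Pi$. The strong Markov property therefore gives, for $t\le1$,
$$\bar\nu:=\frac1t\int_0^t\nu P_s\,ds\le\frac ct\,\Pi .$$
Relative entropy with respect to a product measure is superadditive, so the marginals satisfy
$$\sum_iH(\bar\nu_i|p_i)\le\log(c/t).$$
Here $\bar\nu_i=\bar\rho_i\nu_i+(1-\bar\rho_i)p_i$ with $\bar\rho_i\ge e^{-r_it}$.

As $\rho\uparrow1$, we have $\varphi(1+\rho y)\ge(1-o(1))\varphi(1+y)$ uniformly in $y\ge-1$. Indeed, $\varphi(1+y)/y^2$ is continuous and positive on $[-1,0]$ and decreasing on $[0,\infty)$. Take $t=\varepsilon/r$, let $r\to\infty$, and then let $\varepsilon\to0$. We obtain
$$\limsup_{r\to\infty}\frac1{\log r}\sum_{r_i\le r}H(\nu_i|p_i)\le1 .$$
The same holds for $(q_i)$, so $\Delta\le1$. □

**PROOF OF THEOREM 4 ii).**

Choose $(\gamma_i)$ and $d<1$ such that both entropy sums are at most $d\log r$ for large $r$.

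*Step 1: the densities may be assumed uniformly bounded.* Drop the index $i$. Let $f=d\gamma/dp$, $\Sigma=H(\gamma|p)+H(\gamma|q)$ and $w_0=\inf_i|p_i\wedge q_i|$. Let $D$ be the set where $f$ or $d\gamma/dq$ exceeds a large number $L$, and put $\varepsilon=\gamma(D)$. Then $\varepsilon\le\Sigma/(\log L-1)$. Define
$$\tilde\gamma=\gamma|_{D^c}+\varepsilon\,\frac{p\wedge q}{|p\wedge q|}.$$
Its densities with respect to $p$ and $q$ are at most $L+1/w_0$. The first is $\tilde f=f1_{D^c}+y$, with $0\le y\le\varepsilon/w_0$. By convexity,
$$\varphi(\tilde f)-\varphi(f1_{D^c})\le y\log\tilde f\le\varepsilon\tilde f/w_0 .$$
For each $\delta>0$ there is $c_\delta$ such that $1-\varphi(x)\le\delta\varphi(x)+c_\delta x$ for all $x\ge0$. Using this on $D$, we get
$$H(\tilde\gamma|p)-H(\gamma|p)\le\delta\Sigma+(c_\delta+1/w_0)\,\varepsilon .$$
The same bound holds for $q$. Taking $\delta$ small and then $L$ large makes it an arbitrarily small multiple of $\Sigma$, uniformly in $i$. This proves the claim, with a slightly larger $d<1$.

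*Step 2: an energy bound for $Q=\otimes\gamma_i$.* Put $f_i=d\gamma_i/dp_i$ and $H_i=H(\gamma_i|p_i)$. By boundedness,
$$\int(f_i-1)^2dp_i\le cH_i,\qquad \int|\log f_i|^j\,d\gamma_i\le cH_i\quad(j=2,4).$$
Integration by parts gives $\sum_i\rho_iH_i\le c(1+\log(1/t))$ for $t\le1$. The products
$$h_t^N=\prod_{i\le N}\big(1+\rho_i(f_i-1)\big)$$
therefore form an $L^2$-bounded martingale under $\Pi$ and a nonnegative $L^2$-bounded submartingale under $Q$. Let $h_t=\liminf_Nh_t^N$. Then $QP_t=h_t\Pi$.

Let $Q'$ be the restriction of $Q$ to a Borel set. Then $Q'P_s$ has a density $g_s\le h_s$. Since $P_sh_s^N=h_{2s}^N$,
$$\int g_s^2\,d\Pi\le\lim_N\int g_sh_s^N\,d\Pi=\lim_NQ'(h_{2s}^N)=Q'(h_{2s}).$$
By Lemma 1, the restriction of $Q$ to $\{\int_0^1h_t\,dt\le k\}$ is reachable for every $k$.

*Step 3: $\int_0^1h_t\,dt<\infty$, $Q$-a.s.* Let $Y_i=\log(1+\rho_i(f_i-1))$. Its $Q$-mean is nonnegative by concavity. The mean is at most $H_i$ by Gibbs' inequality, and at most $c\rho_iH_i$ because $\log(1+y)\le y$. Splitting the sum at $r_i=L/t$ gives, as $t\to0$,
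$$\sum_iE_QY_i\le\big(d+ce^{-L}+o(1)\big)\log(1/t).$$
Fix $L$ with $d+ce^{-L}<1$.

Considering $\rho_i\ge1/2$ and $\rho_i<1/2$ separately gives $|Y_i|\le c\rho_i|\log f_i|$. Moreover
$$|t\,\partial_tY_i|\le|f_i-1|\,\frac{r_it}{e^{r_it}-1}\le c\,e^{-r_it/2}|\log f_i| .$$
Put $t=e^{-\tau}$ and $S_N(\tau)=\sum_{i\le N}(Y_i-E_QY_i)$. By independence, $S_N(\tau)$ and $S_N'(\tau)$ have fourth moments at most $c(1+\tau)^2$. Since $\sup_{[k,k+1]}|S_N|\le\int_k^{k+1}(|S_N|+|S_N'|)$, it follows that
$$E_Q\sup_{[k,k+1]}S_N^4\le c(1+k)^2 .$$
For each $\tau$ the series converges a.s. By Fubini's theorem and Fatou's lemma, the same bound holds for the essential supremum of its sum. By the Borel–Cantelli lemma this essential supremum is $o(k)$. Hence, for some $d'<1$ and a random $c$, we have $h_t\le c\,t^{-d'}$ for almost every $t\le1$.

So $Q$ is reachable for $Z$, and likewise for $Z'$. Theorem 1 i) concludes. □

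**PROOF OF THEOREM 4 iii).**

Let $\gamma_{i,s}$ be the probability proportional to $dp_i^s\,dq_i^{1-s}$. For every probability $\gamma$,
$$sH(\gamma|p_i)+(1-s)H(\gamma|q_i)=H(\gamma|\gamma_{i,s})+K_i(s).\tag{6.7}$$
Hence $\Delta\ge\sup K$.

Next, $H(\gamma_{i,s}|p_i)=K_i+(1-s)K_i'$ and $H(\gamma_{i,s}|q_i)=K_i-sK_i'$. The functions $K_i$ are concave. So wherever $K$ is differentiable, the two normalized entropy sums converge to $K+(1-s)K'$ and $K-sK'$.

If $K$ is monotone, let $s$ tend to the appropriate endpoint, as in the proof of Theorem 3. Otherwise take differentiability points $s_1<s_2$ on either side of a maximizer. Mix $\gamma_{i,s_1}$ and $\gamma_{i,s_2}$ with fixed weights for which the average of $K'(s_1)$ and $K'(s_2)$ is zero. Convexity of entropy gives $\Delta\le\sup K+O(s_2-s_1)$. Let $s_2-s_1\to0$. □

**PROOF OF THEOREM 5.**

*Upper bound, for all random times.* Take $s$ with $C_s\ge1$ and the versions used in (6.6). Let
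$$W^\alpha=\sum_{k=1}^n R_k^\alpha(x_1,\dots,x_k)/\lambda_k,$$
and define $W^\beta$ likewise, with the rates belonging to $\beta$. Then $W^\alpha+W^\beta\ge2w_n$, where $w_n=c\sum_{k\le n}k^{C_s-2}\to\infty$. Decide for $\beta$ when $W^\alpha\ge w_n$.

Given $(X,T)$, the probability of error is at most $\min(1,u^\alpha(X_T)/w_n)$. By (6.3) its mean is at most $c(\log w_n)/w_n$ for large $n$. An error under $Y$ forces $W^\beta\ge w_n$, so the same bound applies. This gives the exponent when $C>1$. It also gives $\mathcal R_n\to0$ when $C=1$ is attained.

If $C=1$ is not attained, use the set $D$ from the proof of Theorem 3, and decide for $\alpha$ when some point lies in $D$. The error is at most $E\sup_{t\le1}(1-X_t(D))^n$. This tends to 0, because $X_t(D)$ is continuous and positive. For $C<1$ the bound $\mathcal R_n\le1$ suffices.

*Lower bound, for stopping times.* Fix $d>C$ with $d\ne1$, and let $\delta=1/12$. Take $\gamma$ with $J(\gamma|\alpha)<d$ and $J(\gamma|\beta)<d$, and take $Q$ from Lemma 3.

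The time for $N$ to fall below $n$ is a sum of independent exponential variables with rates $\lambda_k$, $k\ge n$. Hence, for $n\ge2$,
$$\mathcal P(N_t\ge n)\le e^{-nt/4}\prod_{k\ge n}\Big(1-\frac n{4\lambda_k}\Big)^{-1}\le e^{2-nt/4}.$$
By (6.4), $e(t)\le ct^{-d}$ for $t\le3$. Put $\varepsilon=\delta/\big(n(1+|\alpha|+|\gamma|)\big)$. Then (6.2) gives $EM_\varepsilon^2\le c\,n^{(d-1)_+}$.

Let $F=F_\psi$, where $\psi$ is a $[0,1]$-valued function of at most $n$ variables, which we may symmetrize. Formula (3.1) gives
$$|\mathcal L^\alpha F-\mathcal L^\gamma F|\le n(|\alpha|+|\gamma|)/2,$$
while $\mathcal D(\gamma)(\mathcal L^\gamma F)=0$ by stationarity. By (6.5), $P_tF$ is a convex combination of functions of the same kind, and its time derivative is $\mathcal L^\alpha P_tF$. So $|\mathcal D(\gamma)(P_\varepsilon F)-\mathcal D(\gamma)(F)|\le\delta$, and therefore
$$QP_\varepsilon(F)\ge\mathcal D(\gamma)(F)-2\delta .$$

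Let $T$ be the first time at which $\eta\int_0^th_\varepsilon(X_s)\,ds$ exceeds an independent unit exponential variable, or $T=1$ if this does not happen before time 1. Then
$$EF(X_T)\ge E\Big[e^{-\eta M_\varepsilon}\int_0^1\eta\,h_\varepsilon(X_t)F(X_t)\,dt\Big]\ge\eta\,QP_\varepsilon(F)-\eta^2EM_\varepsilon^2 .$$
Take $\eta=c\,n^{-(d-1)_+}$ with $c$ small. The right side is then at least $\eta\big(\mathcal D(\gamma)(F)-3\delta\big)$.

The same construction for $Y$, with the same $\eta$, gives $E(1-F)(Y_{T'})\ge\eta\big(\mathcal D(\gamma)(1-F)-3\delta\big)$. Adding the two bounds, we get $\mathcal R_n\ge\eta/2$. Letting $d\downarrow C$ gives the exponent. If $C<1$, the choice $d<1$ shows that $\mathcal R_n$ stays away from 0. □
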